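\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bi}{\bar{\imath}}
\newcommand{\RI}[1]{I^{\downarrow}_{\frac{1}{#1}}}

\begin{document}

\title{A Short Proof of the Adaptive Inner Bounds for the Two-Way Wiretap
Channel under Strong Secrecy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Adaptive Inner Bounds for the Two-Way Wiretap Channel}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the inner bounds of Chen and Hayashi
for adaptive coding over the two-way wiretap channel, under strong joint and
strong individual secrecy. The channel is memoryless with finite alphabets, and
the messages are independent and uniform. In each round the users exchange
indices by ordinary channel codes, and a hash of the two indices serves as the
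one-time pad of the next round. The rounds are then exactly independent and
identically distributed, even when decoding fails, so one application of the
chain rule reduces the total leakage to a one-round quantity. The proof uses no
wiretap code, no channel resolvability and no Fourier--Motzkin elimination, and
it treats both secrecy criteria at once. It also shows that the sum-rate
constraint in the individual secrecy bound can be deleted, which strictly
enlarges that bound for some channels.
\end{abstract}

\section{Introduction}

In Shannon's two-way channel \cite{Shannon}, two terminals send and receive at
the same time. His inner bound uses non-adaptive encoders, which ignore the
received signals. Dueck \cite{Dueck} showed that adaptive encoders can do
better.

Adding an eavesdropper gives the two-way wiretap channel (TW-WC). Tekin and
Yener \cite{TY} obtained non-adaptive inner bounds for this model, and He and
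Yener \cite{HY} demonstrated the value of feedback. For general discrete
memoryless channels, El Gamal et al.\ \cite{GKYG} derived an adaptive inner
bound under weak joint secrecy by letting the users send keys to each other.
Individual secrecy, which protects each message separately, was studied under
the weak criterion in \cite{QDT}.

Under strong secrecy, Pierrot and Bloch \cite{PB} recovered the region of
\cite{GKYG} from resolvability for the multiple-access channel, and Hayashi and
Chen \cite{HC23} gave exponential bounds for non-adaptive codes. On this basis,
Chen and Hayashi \cite[Theorem~1]{CH24} gave adaptive inner bounds for both
joint and individual secrecy. Their proof splits each codeword index into four
parts and applies resolvability in every round. It then removes eight auxiliary
rates by Fourier--Motzkin elimination, once for each criterion. The recent
papers \cite{CH26,HC26} on one-sided secrecy need fewer index parts, but they
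still rest on resolvability and rate elimination. They handle imperfect keys by
a leakage recursion for an idealized code, followed by a coupling with the
actual code.

In this paper, we prove \cite[Theorem~1]{CH24} with a simpler code. The users
send no keys. They hash everything that they exchanged in one round,
ciphertexts included, and use the result to encrypt the whole of the next
messages. This simplifies the proof in two ways.
\begin{itemize}
\item The key occupies no part of either link, so there are no rates to split.
The key rate is the sum of the two link rates minus the eavesdropper's
information, which is exactly the sum-rate bound of the joint secrecy region.
\item A uniform message masks whatever pad is added to it, even a wrongly
computed one. The rounds of the actual code are therefore independent and
identically distributed (i.i.d.), and no idealized code is needed.
\end{itemize}
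For joint secrecy the users take disjoint parts of the key. For individual
secrecy the parts may overlap, and this removes the sum-rate constraint from the
individual secrecy region of \cite{CH24}. The proof also covers every product
input distribution in the statement of \cite[Theorem~1]{CH24}, including those
for which the auxiliary rate constraints used there have no solution.

The tools are known. Lemma~\ref{lem:rel} is Gallager's bound \cite{Gallager}.
Lemma~\ref{lem:hash} is Hayashi's form \cite{H11} of privacy amplification
\cite{BBCM}, and \cite{H11} also hashes a transmitted random index to obtain a
key over a one-way channel. We prove both lemmas in full. Keys obtained by
binning data from the previous block appear in \cite{CE}, and hashing is used to
recycle randomness between blocks in \cite{SC}. The use of one message to hide
another is familiar in individual secrecy \cite{CKS}. The uniformity of the
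ciphertext given the past is used in \cite[Section~5.4]{CH24} and, for the
idealized code, in \cite[Lemma~7]{CH26}. A backward chain rule also appears in
\cite{CH24}. Our contribution is the code that combines these ideas, and the
short analysis that it permits.

Section~\ref{sec:model} states the model and the theorem, and
Section~\ref{sec:prelim} proves the two lemmas. Section~\ref{sec:one} treats a
single round. Section~\ref{sec:adaptive} connects the rounds and proves the
theorem. Section~\ref{sec:compare} compares the result with earlier regions, and
Section~\ref{sec:concl} concludes.

\section{Channel model and strong secrecy result}\label{sec:model}

\subsection{Formulation}

All alphabets are finite, logarithms are to base $2$, and $h$ is the binary
entropy function. For $i\in\{1,2\}$ we write $\bi=3-i$.

The TW-WC is a memoryless channel $P_{Y_1Y_2Z|X_1X_2}$. User $i$ sends $X_i$ and
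receives $Y_i$, and the eavesdropper receives $Z$. In an \emph{adaptive code} of
length $N$, User $i$ holds a message $M_i$, uniform on a set $\mathcal{M}_i$,
and private randomness $U_i$. The variables $M_1,M_2,U_1,U_2$ are independent.
The encoder and decoder of User $i$ have the form
\[
X_{i,\nu}=\phi_{i,\nu}(M_i,U_i,Y_i^{\nu-1})\quad(1\le\nu\le N),
\qquad
\hat M_{\bi}=\psi_i(M_i,X_i^N,Y_i^N).
\]
The code is fixed and known to the eavesdropper. Its error probability is
$P_e=\Pr\{(\hat M_1,\hat M_2)\ne(M_1,M_2)\}$.

A pair $(R_1,R_2)$ is \emph{achievable under strong joint secrecy} if there are
adaptive codes, one for each $N$, with $\frac1N\log|\mathcal{M}_i|\to R_i$,
$P_e\to0$ and
\begin{equation}\label{eq:joint}
I(M_1,M_2;Z^N)\to0 .
\end{equation}
For \emph{strong individual secrecy}, \eqref{eq:joint} is replaced by
\begin{equation}\label{eq:indiv}
I(M_1;Z^N)\to0\quad\text{and}\quad I(M_2;Z^N)\to0 .
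\end{equation}

\subsection{Achievable strong secrecy regions}

Let $\cQ$ be the set of product distributions $P=P_{V_1X_1}P_{V_2X_2}$. Together
with the channel, each $P\in\cQ$ determines
\[
a_i=I(Y_{\bi};V_i|X_{\bi}),\quad c=I(Z;V_1,V_2),\quad
\kappa=a_1+a_2-c,\quad d_i=a_i-I(Z;V_i).
\]
Define the following sets of nonnegative pairs $R=(R_1,R_2)$:
\begin{align*}
\cR_{J,A}(P)&=\{R: R_1\le a_1,\ R_2\le a_2,\ R_1+R_2\le\kappa\},\\
\cR^*_{I,A}(P)&=\{R: R_1\le a_1,\ R_2\le a_2,\ \max\{R_1,R_2\}\le\kappa\},\\
\cR_{I,A}(P)&=\{R\in\cR^*_{I,A}(P):
R_1+R_2\le\min\{d_1,\kappa\}+\min\{d_2,\kappa\}\}.
\end{align*}
Let $\cR_{J,A}$, $\cR^*_{I,A}$ and $\cR_{I,A}$ be the closed convex hulls of
their unions over $P\in\cQ$. The regions of \cite[Theorem~1]{CH24} are
$\cR_{J,A}$ and $\cR_{I,A}$.

\begin{theorem}\label{thm:main}
For every memoryless TW-WC with finite alphabets, adaptive codes achieve
$\cR_{J,A}$ under strong joint secrecy. They achieve $\cR^*_{I,A}$, and hence
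its subset $\cR_{I,A}$, under strong individual secrecy.
\end{theorem}

\section{Preliminaries}\label{sec:prelim}

\subsection{R\'enyi mutual information}

For a distribution $P_VP_{B|V}$ and $0<|\rho|<1$, define $\RI{1+\rho}(B;V)$ by
\begin{equation}\label{eq:renyi}
2^{-\rho\RI{1+\rho}(B;V)}
=\sum_b\Big(\sum_vP_V(v)P_{B|V}(b|v)^{\frac1{1+\rho}}\Big)^{1+\rho}.
\end{equation}
The right-hand side factorizes for product distributions, so taking $n$
independent copies of $(V,B)$ multiplies $\RI{1+\rho}$ by $n$. At $\rho=0$, the
logarithm of the right-hand side has value $0$ and derivative $H(B|V)-H(B)$.
Therefore
\begin{equation}\label{eq:limit}
\lim_{\rho\to0}\RI{1+\rho}(B;V)=I(B;V).
\end{equation}

\subsection{Reliability and hashing lemmas}

Both lemmas concern the same experiment. A random codebook $V(1),\dots,V(L)$ is
drawn, in which each codeword has distribution $P_V$. An index $W$ is uniform on
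$\{1,\dots,L\}$ and independent of the codebook. Given $W$ and the codebook, the
output $B$ has distribution $P_{B|V}(\cdot|V(W))$. Fix $0<s<1$.

\begin{lemma}[\cite{Gallager}]\label{lem:rel}
Suppose that the codewords are independent, and let $\hat W$ be an index $w$
that maximizes $P_{B|V}(B|V(w))$. Then, on average over the codebook,
\[
\Pr\{\hat W\ne W\}\le(L-1)^s\,2^{-s\RI{1+s}(B;V)}.
\]
\end{lemma}

\begin{proof}
Put $\alpha=1/(1+s)$ and $g(b)=\sum_vP_V(v)P_{B|V}(b|v)^\alpha$. Condition on
$W$, on $V(W)=v$ and on $B=b$. Each other codeword still has distribution $P_V$.
By Markov's inequality, its likelihood is at least $P_{B|V}(b|v)$ with
probability at most $g(b)P_{B|V}(b|v)^{-\alpha}$. The union bound and
$\min\{1,x\}\le x^s$ give
\[
\Pr\{\hat W\ne W\}\le(L-1)^s\sum_{v,b}P_V(v)P_{B|V}(b|v)^{1-s\alpha}g(b)^s .
\]
Since $1-s\alpha=\alpha$, the sum equals $\sum_bg(b)^{1+s}$, which is
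\eqref{eq:renyi} with $\rho=s$. \qed
\end{proof}

The next lemma does not require independent codewords. We can therefore apply it
to the pairs of codewords of the two users as if they formed one codebook.

\begin{lemma}[\cite{H11}]\label{lem:hash}
Let $f:\{1,\dots,L\}\to\{0,1\}^k$ be a uniformly random function, independent of
everything else. Then
\[
\E\big[k-H(f(W)|B)\big]\le
\frac{1}{s\ln2}\Big(\frac{2^k}{L}\Big)^{s}\,2^{s\RI{1-s}(B;V)},
\]
where the entropy is computed for a fixed codebook and a fixed $f$, and $\E$
averages over both.
\end{lemma}

\begin{proof}
Fix the codebook, and let $p$ be the resulting distribution of $(W,B)$. Then
\[
k-H(f(W)|B)=\sum_{w,b}p(w,b)\log\Big(2^k\sum_{w':f(w')=f(w)}p(w'|b)\Big).
\]
The mean of the inner sum over $f$ is at most $p(w|b)+2^{-k}$. By Jensen's
inequality and $\ln(1+x)\le\frac1s\ln(1+x^s)\le x^s/s$,
\[
\E_f\big[k-H(f(W)|B)\big]\le\frac{2^{ks}}{s\ln2}\sum_b\sum_wp(w,b)p(w|b)^s .
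\]
For each $b$ with $p(b)>0$, put $q_w=P_{B|V}(b|V(w))$. H\"older's inequality,
applied to $\sum_wq_w^s\cdot q_w$, gives
\[
\sum_wp(w,b)p(w|b)^s=\frac{\sum_wq_w^{1+s}}{L\,(\sum_wq_w)^s}
\le L^{-s}\Big(\frac1L\sum_wq_w^{\frac1{1-s}}\Big)^{1-s}.
\]
Since $x^{1-s}$ is concave, the mean of the last expression over the codebook is
at most $L^{-s}\big(\sum_vP_V(v)P_{B|V}(b|v)^{1/(1-s)}\big)^{1-s}$. Now sum over
$b$ and use \eqref{eq:renyi} with $\rho=-s$. \qed
\end{proof}

\section{Non-adaptive coding for one round}\label{sec:one}

In one round the users exchange two indices, which are not themselves required
to be secret. Fix $P\in\cQ$, a round length $n$, and integers
$\ell_1,\ell_2,k\ge0$.

\subsection{Code construction}

\noindent\emph{Codebook generation:}
For $i=1,2$ and $w\in\{0,1\}^{\ell_i}$, draw a codeword $v_i(w)$ from
$P_{V_i}^n$. Also draw a uniformly random function
$f:\{0,1\}^{\ell_1}\times\{0,1\}^{\ell_2}\to\{0,1\}^k$. All draws are
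independent.

\smallskip\noindent\emph{Encoding:}
To send an index $W_i$, User $i$ passes $v_i(W_i)$ through $P_{X_i|V_i}^n$,
using private randomness, and transmits the result $X_i^n$.

\smallskip\noindent\emph{Decoding:}
User $\bi$ takes as $\hat W_i$ the first index $w$ that maximizes
$P^n_{X_{\bi}Y_{\bi}|V_i}(X_{\bi}^n,Y_{\bi}^n\,|\,v_i(w))$.

\smallskip
We write $W=(W_1,W_2)$ and $\hat W=(\hat W_1,\hat W_2)$.

\subsection{Exponential evaluation}

For $0<s<1$, put
\[
a_i(s)=\RI{1+s}(X_{\bi},Y_{\bi};V_i),\qquad c(s)=\RI{1-s}(Z;V_1,V_2).
\]
By \eqref{eq:limit} and the independence of $V_i$ and $X_{\bi}$, these tend to
$a_i$ and $c$ as $s\to0$. Define
\begin{equation}\label{eq:epstau}
\epsilon=3\sum_{i=1}^2(2^{\ell_i}-1)^s\,2^{-nsa_i(s)},\qquad
\tau=\frac{3}{s\ln2}\,2^{s(k-\ell_1-\ell_2+nc(s))}.
\end{equation}

\begin{lemma}\label{lem:round}
The codebooks and $f$ can be fixed so that, when $W$ is uniform,
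\[
\Pr\{\hat W\ne W\}\le\epsilon,\qquad k-H(f(W)|Z^n)\le\tau .
\]
\end{lemma}

\begin{proof}
On average over the codebook and the index of User $\bi$, the channel from
$v_i(W_i)$ to $(X_{\bi}^n,Y_{\bi}^n)$ is $P^n_{X_{\bi}Y_{\bi}|V_i}$. So
Lemma~\ref{lem:rel}, applied for $i=1,2$, bounds the mean of the first quantity
by $\epsilon/3$. Each of the $2^{\ell_1+\ell_2}$ pairs $(v_1(w_1),v_2(w_2))$ has
distribution $P_{V_1V_2}^n$. So Lemma~\ref{lem:hash}, applied to the channel
$P^n_{Z|V_1V_2}$, bounds the mean of the second quantity by $\tau/3$. Both
quantities are nonnegative. By Markov's inequality, each claimed bound fails
with probability at most $1/3$, so some choice satisfies both. \qed
\end{proof}

\section{Adaptive coding}\label{sec:adaptive}

\subsection{Code construction}

We use the code fixed in Lemma~\ref{lem:round} in each of the rounds
$j=0,1,\dots,t$. Choose integers $0\le r_i\le\min\{\ell_i,k\}$. Let $f_1$ be the
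\emph{first} $r_1$ bits of $f$, and let $f_2$ be the \emph{last} $r_2$ bits.
After a round, Users 1 and 2 compute their respective pads
\[
K_1=f_1(W_1,\hat W_2),\qquad K_2=f_2(\hat W_1,W_2).
\]
The \emph{record} of the round is $T=(W,\hat W,Z^n)$. It determines both pads.
A superscript $j$ marks the variables of round $j$, except that we write $Z[j]$
for the eavesdropper's output in that round.

\smallskip\noindent\emph{Encoding:}
The message of User $i$ is $M_i=(M_i^1,\dots,M_i^t)$ with
$M_i^j\in\{0,1\}^{r_i}$. In round $0$, User $i$ sends a uniformly random index
$W_i^0$. In round $j\ge1$, the index is
\begin{equation}\label{eq:enc}
W_i^j=\big(M_i^j\oplus K_i^{j-1},\ O_i^j\big),
\end{equation}
where $O_i^j$ consists of $\ell_i-r_i$ fresh uniform bits.

\smallskip\noindent\emph{Decoding:}
With $N=n(t+1)$, User $i$ outputs a most probable value of $M_{\bi}$ given
$(M_i,X_i^N,Y_i^N)$.

\begin{lemma}\label{lem:iid}
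The records $T^0,\dots,T^t$ are i.i.d., each distributed as the record of one
round with uniform $W$.
\end{lemma}

\begin{proof}
The pair $W^0$ is uniform. For $j\ge1$, condition on $T^0,\dots,T^{j-1}$. This
fixes $K_1^{j-1}$ and $K_2^{j-1}$, whether or not decoding was correct. The
strings $M_1^j,O_1^j,M_2^j,O_2^j$ have not been used yet, so they remain
independent and uniform. By \eqref{eq:enc}, $W^j$ is conditionally uniform. The
rest of $T^j$ is produced from $W^j$ by the same code in every round, with fresh
private randomness and channel noise. \qed
\end{proof}

\subsection{Exponential evaluation}

For a nonempty $\cS\subseteq\{1,2\}$, write $r_\cS=\sum_{i\in\cS}r_i$ and
$M_\cS=(M_i)_{i\in\cS}$. Define $M_\cS^j$, $K_\cS$ and $f_\cS$ in the same way
as $M_\cS$.

\begin{lemma}\label{lem:adaptive}
Let $\epsilon$ and $\tau$ be given by \eqref{eq:epstau}, and suppose that
$\epsilon\le1/2$. Then
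\begin{align}
P_e&\le2(t+1)\epsilon,\label{eq:err}\\
I(M_\cS;Z^N)&\le t\big(\tau+k\epsilon+h(\epsilon)\big)
\qquad\text{whenever }r_\cS\le k.\label{eq:leak}
\end{align}
\end{lemma}

The next two subsections prove these bounds.

\subsection{Reliability analysis}

Suppose first that the decoder of User $i$ may also read $U_i$, so that it knows
its own indices. User 2 can then estimate $M_1^j$ by adding
$f_1(\hat W_1^{j-1},W_2^{j-1})$ to the first $r_1$ bits of $\hat W_1^j$, and
User 1 can proceed symmetrically. These estimates are correct if
$\hat W^j=W^j$ in every round. By Lemmas~\ref{lem:round} and~\ref{lem:iid}, each
user errs with probability at most $(t+1)\epsilon$.

Reading $U_i$ is in fact of no help. In the joint distribution of the messages,
private randomness, inputs and outputs, $u_i$ occurs only in the factor
\[
P_{U_i}(u_i)\prod_{\nu=1}^N
\mathbf{1}\{x_{i,\nu}=\phi_{i,\nu}(m_i,u_i,y_i^{\nu-1})\}.
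\]
Hence $U_i$ and $M_{\bi}$ are conditionally independent given
$(M_i,X_i^N,Y_i^N)$. The decoder of our code therefore remains optimal among
decoders that also read $U_i$, and it errs with probability at most
$(t+1)\epsilon$. Summing over the two users proves \eqref{eq:err}.

\subsection{Strong secrecy analysis}

By \eqref{eq:enc}, $M_i^j$ is the sum of $K_i^{j-1}$ and the first $r_i$ bits of
$W_i^j$. In particular, it is a function of $(T^{j-1},T^j)$. The chain rule,
taken from the last round backward, gives
\begin{align*}
H(M_\cS|Z^N)
&=\sum_{j=1}^tH\big(M_\cS^j\,\big|\,M_\cS^{j+1},\dots,M_\cS^t,Z^N\big)\\
&\stackrel{(a)}{\ge}\sum_{j=1}^t
H\big(M_\cS^j\,\big|\,Z[0],\dots,Z[j-1],T^j,\dots,T^t\big)\\
&\stackrel{(b)}{=}\sum_{j=1}^t
H\big(K_\cS^{j-1}\,\big|\,Z[0],\dots,Z[j-1],T^j,\dots,T^t\big)\\
&\stackrel{(c)}{=}t\,H(K_\cS|Z^n),
\end{align*}
where the last entropy refers to one round with uniform $W$. Step $(a)$ holds
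because $T^j,\dots,T^t$ determine $M_\cS^{j+1},\dots,M_\cS^t$ and
$Z[j],\dots,Z[t]$. Step $(b)$ holds because $M_\cS^j$ and $K_\cS^{j-1}$
determine each other given $T^j$. Step $(c)$ follows from Lemma~\ref{lem:iid},
since $(K_\cS^{j-1},Z[j-1])$ is a function of $T^{j-1}$. As $H(M_\cS)=tr_\cS$,
we obtain
\begin{equation}\label{eq:reduce}
I(M_\cS;Z^N)\le t\big(r_\cS-H(K_\cS|Z^n)\big).
\end{equation}

If $r_\cS\le k$, then $f_\cS(W)$ consists of $r_\cS$ distinct coordinates of
$f(W)$. The other $k-r_\cS$ coordinates have entropy at most $k-r_\cS$, so
Lemma~\ref{lem:round} gives
\[
k-\tau\le H(f(W)|Z^n)\le H(K_\cS|Z^n)+H(f_\cS(W)|K_\cS)+k-r_\cS .
\]
Moreover, $K_\cS=f_\cS(W)$ whenever $\hat W=W$. By Fano's inequality,
$H(f_\cS(W)|K_\cS)\le k\epsilon+h(\epsilon)$. Substituting into
\eqref{eq:reduce} proves \eqref{eq:leak}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Under either criterion, the set of achievable pairs is convex and closed. For
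convexity, run two codes in succession with independent messages and randomness.
The error probabilities and the leakages at most add. For closedness, take
achievable pairs $R^{(m)}\to R$. Choose $N_1<N_2<\cdots$ so that, from length
$N_m$ on, the codes for $R^{(m)}$ have error, leakage and deviation in rate at
most $1/m$, and use these codes for $N_m\le N<N_{m+1}$.

It thus suffices to treat one $P\in\cQ$ and one pair $R$ in $\cR_{J,A}(P)$ or
$\cR^*_{I,A}(P)$. We may assume $\kappa>0$, since otherwise $R=(0,0)$. Fix
$0<\delta<\kappa/6$, and choose $s\in(0,1)$ with $a_i(s)\ge a_i-\delta$ for
$i=1,2$ and $c(s)\le c+\delta$. With
$\lfloor x\rfloor_+=\max\{0,\lfloor x\rfloor\}$, set
\[
\ell_i=\lfloor n(a_i-2\delta)\rfloor_+,\qquad
k=\lfloor n(\kappa-6\delta)\rfloor,\qquad
r_i=\lfloor n(R_i-6\delta)\rfloor_+ .
\]
In both cases $R_i\le\min\{a_i,\kappa\}$, so $r_i\le\min\{\ell_i,k\}$. The code
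is therefore defined, and $\cS=\{1\}$ and $\cS=\{2\}$ satisfy the condition in
\eqref{eq:leak}. If $R\in\cR_{J,A}(P)$, then so does $\cS=\{1,2\}$: either some
$r_i$ is zero, or $r_1+r_2\le n(\kappa-12\delta)$.

Since $2^{\ell_i}-1\le2^{n(a_i-2\delta)}$ and
$k-\ell_1-\ell_2+nc(s)\le2-n\delta$, we get from \eqref{eq:epstau}
\[
\epsilon\le6\cdot2^{-ns\delta},\qquad
\tau\le\frac{12}{s\ln2}\,2^{-ns\delta}.
\]
Given a total length $N$, take $n=\lfloor\sqrt N\rfloor$ and $t=n-1$. Send fixed
symbols in the remaining $N-n^2$ channel uses, whose outputs are independent of
all earlier variables. As $t$ and $k$ are $O(n)$, both bounds of
Lemma~\ref{lem:adaptive} tend to $0$. The rates $tr_i/N$ tend to
$\max\{0,R_i-6\delta\}$. Letting $\delta\to0$ and using closedness shows that
$R$ is achievable. \qed

\section{Comparison with the key-exchange regions}\label{sec:compare}

The auxiliary rate constraints of \cite[Section~5.4]{CH24} have no solution when
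$d_1<0$ or $d_2<0$. The appendices of \cite{CH24} record the conditions
$d_1,d_2\ge0$, but the theorem there is stated without them. Our proof does not
use them. The following example shows that this difference matters, and also
that $\cR^*_{I,A}$ can be strictly larger than $\cR_{I,A}$.

\begin{example}
Let the inputs be binary, let $Y_1=X_2$ and $Z=X_1$, and let $Y_2$ be the output
of an erasure channel with input $X_1$ and erasure probability $1/4$. For
$P\in\cQ$, put $\beta_i=I(V_i;X_i)\le1$. Then
\[
a_1=\tfrac34\beta_1,\qquad a_2=d_2=\beta_2,\qquad
d_1=-\tfrac14\beta_1,\qquad\kappa=\beta_2-\tfrac14\beta_1 .
\]
Taking $V_i=X_i$ uniform gives $(\frac38,\frac38)\in\cR_{J,A}$ and
$(\frac34,\frac34)\in\cR^*_{I,A}$. The condition $d_1\ge0$ forces $a_1=0$, so
distributions that satisfy it do not yield the first point, even with time
sharing. The second point lies outside $\cR_{I,A}$, because every
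$\cR_{I,A}(P)$ satisfies $R_1+R_2\le d_1+d_2\le1$.
\end{example}

\begin{remark}
Under one-sided secrecy, only $I(M_1;Z^N)\to0$ is required. Take $r_2=0$, and
let the bits $O_2^j$ carry the message of User 2. For every $P\in\cQ$ with
$\kappa>0$, the same proof achieves all pairs with
$0\le R_1\le\min\{a_1,\kappa\}$ and $0\le R_2\le a_2$. This is the region of
\cite[Eq.~(52)]{CH26} without its sum-rate constraint.
\end{remark}

\section{Conclusion}\label{sec:concl}

Two ordinary channel codes and one hash function suffice for both inner bounds
of \cite[Theorem~1]{CH24}. The two secrecy criteria differ only in whether the
pads may overlap. For a fixed number of rounds, the error and the leakage
decrease exponentially in the round length. These bounds concern a different
code from that of \cite{CH24}, and we do not claim that the exponents are
better. The uniformity of the messages, which is part of the model, is essential
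to Lemma~\ref{lem:iid}. Our key is extracted from the decoded indices only, so
it does not exploit the further correlation among inputs and outputs studied in
\cite{PB} and \cite[Section~6]{CH24}.

\end{document}
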